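# Distribution theory for the change-plane Cox model with weak effects and many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We derive limit distributions for the partial likelihood ratio statistic and for the size of the estimated subgroup effect in the change-plane Cox model, when the dimension $p$ of the plane diverges and the true effect is zero or small. The covariates defining the plane are Gaussian and independent of the other covariates and of censoring. First-order limits require $p/n\to0$, and limit distributions require $(p\log n)^4/n\to0$. When there is no subgroup, the centred square root of the statistic converges to the maximum of a Gaussian process on a sphere of fixed dimension. For a scalar effect and planes through the centre of the covariate distribution, the statistic grows like $4{\cdot}758p$, its centred square root is asymptotically $N(0,1/2-1/\pi)$, and the resulting test has Pitman efficiency $(\pi-2)^{-1/2}$ relative to the maximin test. For effects of order $(p/n)^{1/2}$ we find the exact over-optimism of the estimate. We also prove asymptotic normality under a uniqueness condition that always holds for central planes. The main tool is a disorder chaos theorem for spherical spin glasses whose covariance need not be even.

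*Some key words*: Disorder chaos; Inverse regression; Likelihood ratio test; Projection pursuit; Subgroup discovery; Weak identification; Winner's curse.

## 1. INTRODUCTION

A search over projections finds structure whether or not any is present. When the search is for two groups of patients with different survival, one needs to know how much separation chance alone produces and how much of an observed separation is real. This paper answers both questions for the change-plane Cox model of Wei & Kosorok (2018), in the following form.

The covariates are $X\in\mathbb R^p$ and two vectors $Z$ and $U$ of fixed dimension, either of which may be absent.

*Assumption* 1. Given the covariates, the survival time $T^\circ$ has hazard
$$
\lambda(t)\exp\{\beta_1^{\rm T}Z+(\beta_2+\beta_3^{\rm T}Z)1(\omega_0^{\rm T}X\ge\gamma_0)+\beta_4^{\rm T}U\},\tag{1}
$$
where $\omega_0$ is a unit vector and $\gamma_0$ belongs to a known interval $[a,b]$.

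*Assumption* 2. The censoring time $C$ is independent of $T^\circ$ given $(X,Z,U)$.

*Assumption* 3. The vector $X$ is $N(0,I_p)$ and is independent of $(Z,U,C)$.

The data are $n$ independent copies of $(X,Z,U,T,\delta)$, with $T=\min(T^\circ,C)$ and $\delta=1(T^\circ\le C)$. We call $\Delta=(\beta_2,\beta_3^{\rm T})^{\rm T}\in\mathbb R^d$ the subgroup effect, and we allow it to vanish. Assumption 3 is stronger than its counterpart in Wei & Kosorok (2018). It covers their simulation design with independent censoring.

Wei & Kosorok (2018) proved a consistency theorem for fixed $p$. They reported that the partial likelihood overfits at $p=25$ and that effects significant in training data may disappear in test data, and they asked for a distribution theory that would expose such over-optimism.

For fixed $p$ and fixed $\Delta\ne0$, limit distributions extending Pons (2003) have since been studied by Deng et al. (2022) and Takeishi (2023), and in linear regression by Kang et al. (2022). In that regime the estimate of $\Delta$ behaves as if the plane were known, so over-optimism disappears in the limit. Supremum tests in the manner of Davies (1987) were developed for fixed $p$ by Fan et al. (2017) and Kang et al. (2017). For growing $p$, Mukherjee et al. (2022) obtained rates of convergence in a regression model. Work on projection pursuit and the perceptron with $p$ proportional to $n$ concerns leading-order limits (Abbara et al., 2020; Montanari & Zhou, 2024; OpenAI, 2026). We know of no earlier limit distribution for the maximized likelihood of a change-plane model in growing dimension.

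Two scales of effect matter. A subgroup becomes detectable when $n|\Delta|^2$ is of order $p^{1/2}$. Its boundary begins to be estimable when $n|\Delta|^2$ is of order $p$. We give limit distributions under the null hypothesis and at both scales.

The leading term comes from the formula of Chen & Sen (2017) for the maximum of a spherical spin glass; see also Jagannath & Tobasco (2017). The fluctuations need a new argument. Chen & Sen (2017) proved a central limit theorem for rapidly decaying even interactions with an external field, and raised the question of removing evenness. The covariance of half-spaces has infinitely many odd terms and an infinite derivative at one. Proposition A1 in the Appendix handles both features.

## 2. METHODOLOGY

### 2·1. *Overview*

Let $\Theta$ be the set of $\theta=(\omega,\gamma)$ with $|\omega|=1$ and $\gamma\in[a,b]$. With the plane held at $\theta$, let $\hat\Delta(\theta)$ be the maximum partial likelihood estimator of $\Delta$. Let $R_n(\theta)$ be twice the log partial likelihood ratio for $\Delta=0$. Write $\hat\theta=(\hat\omega,\hat\gamma)$ for any measurable maximizer of $R_n(\theta)$, and put $R_n=R_n(\hat\theta)$.

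Let $\tilde Z=(1,Z^{\rm T})^{\rm T}$ and $\sigma_\gamma^2=\Phi(\gamma)\{1-\Phi(\gamma)\}$, and let $J=E(\delta\tilde Z\tilde Z^{\rm T})$ be evaluated at $\Delta=0$. The true and estimated effects in standard units are
$$
h=n^{1/2}\sigma_{\gamma_0}J^{1/2}\Delta,\qquad \hat h(\theta)=n^{1/2}\sigma_\gamma J^{1/2}\hat\Delta(\theta),\qquad \hat h=\hat h(\hat\theta).
$$

### 2·2. *The half-space process*

Let $\psi_\theta(x)=\{1(\omega^{\rm T}x\ge\gamma)-1+\Phi(\gamma)\}/\sigma_\gamma$, and write $E\{\psi_\theta(X)\psi_{\theta'}(X)\}=\xi_{\gamma\gamma'}(\omega^{\rm T}\omega')$. This function is strictly increasing and vanishes at zero. For equal thresholds it is
$$
\xi_\gamma(q)=\frac1{2\pi\sigma_\gamma^2}\int_0^q\frac{\exp\{-\gamma^2/(1+x)\}}{(1-x^2)^{1/2}}\,{\rm d}x,\tag{2}
$$
which by Mehler's formula is a power series with nonnegative coefficients.

The effect that really separates the two sides of $\theta$ is $\Delta$ times the difference between the prevalences of the true subgroup on those sides. In the units of $\hat h(\theta)$ it equals
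$$
D(\theta)=h\,\xi_{\gamma\gamma_0}(\omega^{\rm T}\omega_0).
$$
We call $\hat h-D(\hat\theta)$ the over-optimism.

Let $H(\theta)$ be a centred Gaussian process with covariance $\xi_{\gamma\gamma'}(\omega^{\rm T}\omega')$, and let $\mathbb H$ be a vector of $d$ independent copies of $H$. With $\Gamma=\{|\gamma|:\gamma\in[a,b]\}$, define
$$
\mu_p=E\max_{|\omega|=1,\,\gamma\in\Gamma}H(\omega,\gamma),\qquad \tilde\mu_p(h)=E\max_{\theta\in\Theta}|\mathbb H(\theta)+D(\theta)|.
$$
The first depends only on $p$ and $[a,b]$. The second depends also on $d$, $\gamma_0$ and $|h|$.

### 2·3. *The limiting constants*

**Definition 1.** *For $0\le r<1$, let*
$$
\mathcal E_\gamma(r)=\min_\phi\frac12\left[\xi_\gamma'(r)\phi(r)+\int_r^1\left\{\xi_\gamma''(q)\phi(q)+\frac1{\phi(q)}\right\}{\rm d}q\right],\tag{3}
$$
*where $\phi$ ranges over positive, concave, nonincreasing functions on $[r,1)$. Put $\mathcal E_\gamma(1)=0$. Let $L_\gamma(r)$ be the value of the minimizer at $r$, let $u(t)$ be the power series with $u(0)=r$ that solves*
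$$
u=r+tL_\gamma(r)^2\xi_\gamma'(u),\tag{4}
$$
*and define $\kappa_{\gamma,r}(x)=\int_0^x\xi_\gamma\{u(t)\}\,{\rm d}t$ for $|x|\le1$.*

The Appendix shows that the minimizer is unique, that $\mathcal E_\gamma(r)$ is continuous, and that the series converges on $[-1,1]$ with values in $[-1,1]$.

### 2·4. *An inverse regression benchmark*

When $Z$ is absent, let $\hat M_i$ be the martingale residuals from the Cox model fitted without $X$, and put
$$
\tilde g=\sum_i\hat M_iX_i\Big/\Big(\sum_i\hat M_i^2\Big)^{1/2},
$$
with $\tilde g=0$ if this is undefined. The direction of $\tilde g$ estimates $\pm\omega_0$, and its length gives a test.

## 3. LIMIT THEORY

Assumptions 1–3 are in force throughout, and we use the following conditions.

*Condition* 1. The vector $(Z,U)$ is bounded. For some $\tau$, we have $C\le\tau$, ${\rm pr}(C=\tau)>0$ and $0<\int_0^\tau\lambda(t)\,{\rm d}t<\infty$. The covariance matrix of $(Z,U)$ given $C=\tau$ is nonsingular.

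*Condition* 2. Only $p$, $\omega_0$ and $\Delta$ vary with $n$. Moreover, $p\to\infty$ and $p/n\to0$.

*Condition* 3. The dimension satisfies $(p\log n)^4/n\to0$.

The null hypothesis is included in the case $c=0$ of our first result.

**Theorem 1** (Null distribution and local power). *Assume Conditions 1 and 2, and let $|h|^2/p^{1/2}\to c\in[0,\infty)$. Put $\bar\gamma=\max(|a|,|b|)$. Then $\mu_p/p^{1/2}\to\mathcal E_{\bar\gamma}(0)$ and, in probability, $R_n/p\to\mathcal E_{\bar\gamma}(0)^2$ and $|\hat\gamma|\to\bar\gamma$. If Condition 3 also holds, then $|\hat h|-R_n^{1/2}\to0$ in probability, and*
$$
R_n^{1/2}-\mu_p\ \to\ \max_{v\in\mathbb R^d,\,|v|=1}\left\{G(v)+\frac c2L_{\bar\gamma}(0)\,\xi_{\bar\gamma}'(0)\,\xi_{\gamma_0}'(0)\,v_1^2\right\}\tag{5}
$$
*in distribution, where $G$ is a continuous centred Gaussian process with covariance $\kappa_{\bar\gamma,0}(v^{\rm T}v')$.*

Neither the centring nor the null limit involves the baseline hazard, the censoring law or the nuisance coefficients. Critical values can therefore be tabulated. The limit of $|\hat\gamma|$ shows that a spurious subgroup is as small as the search allows.

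For larger effects, with $|h|^2/p\to s$, define
$$
f_s(m,\gamma)=s^{1/2}|\xi_{\gamma\gamma_0}(m)|+\mathcal E_\gamma(m^2),\qquad (m,\gamma)\in[-1,1]\times[a,b].
$$

**Theorem 2** (Over-optimism). *Assume Conditions 1 and 2, let $|h|^2/p\to s\in[0,\infty)$, and put $\hat m=\hat\omega^{\rm T}\omega_0$. In probability, $R_n/p$ and $|\hat h|^2/p$ converge to $(\max f_s)^2$, the distance from $(\hat m,\hat\gamma)$ to the set of maximizers of $f_s$ tends to zero, and*
$$
p^{-1/2}|\hat h-D(\hat\theta)|-\mathcal E_{\hat\gamma}(\hat m^2)\to0.
$$

**Theorem 3** (Normality under weak identification). *Assume Conditions 1–3, and let $|h|^2/p\to s\in(0,\infty)$. Suppose that, for some $(m,\gamma)$ with $0<|m|<1$, every maximizer of $f_s$ equals $(m,\gamma)$ or $(-m,-\gamma)$. Then $R_n^{1/2}-\tilde\mu_p(h)$ and $|\hat h|-\tilde\mu_p(h)$ converge in distribution to $N\{0,\kappa_{\gamma,m^2}(1)\}$.*

The last theorem supplies a standard of comparison. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

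**Theorem 4** (Inverse regression and the power envelope). *Assume Conditions 1 and 2, and let $Z$ be absent.*

(i) *If $h^2/p\to s<\infty$, then $(\tilde g^{\rm T}\omega_0)^2/|\tilde g|^2\to s\xi_{\gamma_0}'(0)/\{1+s\xi_{\gamma_0}'(0)\}$ in probability.*

(ii) *Let $h^2/p^{1/2}\to c<\infty$, and put $c_0=2^{-1/2}c\,\xi_{\gamma_0}'(0)$. For any tests of level $\alpha$ of the composite hypothesis $\Delta=0$, the infimum of the power over $\omega_0$ has upper limit at most $\Phi(c_0-z_\alpha)$. The test that refers $|\tilde g|^2$ to $\chi^2_p$ has level $\alpha$ and attains this bound.*

Theorems 1–4 are proved in the Appendix.

## 4. CENTRAL PLANES

When $a=b=0$, every plane halves the population and $\xi_0(q)=(2/\pi)\arcsin q$. All the limiting constants are then explicit.

**Corollary 1** (Central planes). *Let $a=b=0$. Under the conditions of the respective theorems, the following hold.*

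(i) *In Theorem 1,*
$$
\mathcal E_0(0)=\left(\frac2\pi\right)^{1/2}\left\{1+\frac{\pi+2\log(1+\surd2)}{2\surd2}\right\}=2{\cdot}181\ldots,\qquad
\kappa_{0,0}(x)=\frac{x\arcsin x+(1-x^2)^{1/2}-1}{\pi}.
$$
*If $Z$ is absent, the limit in* (5) *is $N(c\pi^{-3/2},1/2-1/\pi)$, and the likelihood ratio test has limiting power $\Phi\{c_0(\pi-2)^{-1/2}-z_\alpha\}$.*

(ii) *The hypothesis on $f_s$ in Theorem 3 holds for every $s>0$. There is a unique $\vartheta\in(0,\pi/4)$ with*
$$
m^2=\frac{\cos2\vartheta}{\cos\vartheta},\qquad s=\frac{\pi m^2(1+2\cos\vartheta)}{2(1+\cos\vartheta)\sin\vartheta}.\tag{6}
$$
*The maximizers of $f_s$ are $(\pm m,0)$, and*
$$
\mathcal E_0(m^2)=\left(\frac2\pi\right)^{1/2}\left\{(\tan\vartheta)^{1/2}+\int_0^\vartheta(\cot x)^{1/2}{\rm d}x\right\},\qquad
\kappa_{0,m^2}(1)=1-\frac{2\vartheta+\tan\vartheta}\pi.\tag{7}
$$

(iii) *If $Z$ is absent, $\tilde g$ makes a smaller limiting angle with $\pm\omega_0$ than does $\hat\omega$ exactly when $0<s<s^*$, where $s^*\approx3{\cdot}99$. As $s\to0$, the partial likelihood needs twice as many observations as inverse regression to attain the same angle.*

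*Proof.* Write $\xi=\xi_0$. For $r\in[0,1)$, let $q=\cos\vartheta\in[2^{-1/2},1)$ solve $r=2q-1/q$. Equivalently, $\xi'(q)=(q-r)\xi''(q)$. The decreasing function $w=(\xi'')^{-1/2}$ satisfies
$$
w''(x)/w(x)=\tfrac34\{x^{-2}-x^2(1-x^2)^{-2}\},
$$
so it is concave on $[2^{-1/2},1)$. Hence $\phi(x)=w\{\max(x,q)\}$ is allowed in (3).

Let $\phi+\eta$ be a competitor, so that $\eta$ is nonincreasing on $[r,q]$. By convexity, twice the increase in the objective is at least
$$
\xi'(r)\eta(r)+\int_r^q\{\xi''(x)-\xi''(q)\}\eta(x)\,{\rm d}x\ \ge\ \eta(r)\{\xi'(q)-(q-r)\xi''(q)\}=0.
$$
Thus $L_0(r)=\xi''(q)^{-1/2}$ and $\mathcal E_0(r)=\{(q-r)\xi'(q)\}^{1/2}+\int_q^1(\xi'')^{1/2}$, which is the first formula in (7).

Equation (4) becomes $t=(u-r)\xi''(q)/\xi'(u)$, and the right-hand side increases from 0 to 1 on $[r,q]$. Integration by parts gives $\kappa_{0,r}(1)=\xi(q)-(q-r)\xi'(q)/2$, the second formula in (7). For $r=0$ we have $\vartheta=\pi/4$, $L_0(0)=\pi^{1/2}/2$ and $t=2u(1-u^2)^{1/2}$. Hence $\xi\{u(t)\}=\pi^{-1}\arcsin t$. The function $\kappa_{0,0}$ is even, so $G(1)=G(-1)$ when $d=1$. This proves (i).

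For $0<m<1$ and $r=m^2$, differentiation gives
$$
\partial f_s/\partial m=s^{1/2}\xi'(m)-m\xi''(q)^{1/2}=\xi'(m)\{s^{1/2}-s(q)^{1/2}\},
$$
where
$$
s(q)=\frac\pi2\,(2q-1/q)\,\frac{1+2q}{1+q}\,(1-q^2)^{-1/2}.
$$
Every factor increases with $q$, and $s(q)$ runs from 0 to $\infty$. This proves (ii).

By Theorem 4, inverse regression attains squared cosine $r$ at $s=\pi r/\{2(1-r)\}$. The ratio of this value to $s(q)$ is $q(1+q)^{3/2}(1+2q)^{-2}(1-q)^{-1/2}$. Its logarithmic derivative is positive, and it runs from $1/2$ to $\infty$. It equals one at $q\approx0{\cdot}9088$, which gives (iii). □

With a scalar effect and no true subgroup, the best central plane thus shows an absolute log hazard ratio of about $4{\cdot}36\,(p/\sum_i\delta_i)^{1/2}$. Even a chi-squared test that charges a degree of freedom for every coordinate of $\omega$ rejects with probability tending to one. Once correctly calibrated, however, the test has Pitman efficiency $(\pi-2)^{-1/2}\approx0{\cdot}936$, because $c_0$ is proportional to $n$. Table 1 evaluates the limits for larger effects.

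Table 1. *Limits for central planes and a scalar effect, computed from* (6), (7) *and Theorem* 4

| $s$ | 1/4 | 1 | 4 | 16 |
|---|---|---|---|---|
| Estimated effect divided by true effect, in absolute value | 4·45 | 2·36 | 1·43 | 1·11 |
| Real effect across the fitted plane divided by true effect, in absolute value | 0·18 | 0·35 | 0·64 | 0·89 |
| Variance in Theorem 3 | 0·22 | 0·31 | 0·58 | 0·86 |
| Misclassification rate, partial likelihood | 0·41 | 0·32 | 0·18 | 0·06 |
| Misclassification rate, inverse regression | 0·38 | 0·29 | 0·18 | 0·10 |

The family of central splits is unchanged by a nonsingular linear map of $X$ and by multiplying each $X_i$ by a positive scalar. For central planes, Theorems 1–3 therefore hold for every centred elliptical distribution with a density, provided angles are measured after whitening.

Lemmas A2 and A3 also apply when the residuals are replaced by independent random signs $S_i$. They give
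$$
\max_\omega n^{-1}\sum_iS_i\,{\rm sgn}(\omega^{\rm T}X_i)=\{\mathcal E_0(0)+o_P(1)\}(p/n)^{1/2}
$$
whenever $p\to\infty$ and $p/n\to0$. This identifies the constant in the Rademacher complexity of Gaussian half-spaces, which was studied by replica methods in Abbara et al. (2020) and posed as a question in Aubin (2021).

## 5. FUTURE WORK

We have not shown that $\mu_p$ can be replaced by its leading term in (5), so it should be computed by simulating $H$. Nor do we know whether Condition 3 can be dropped when the centring is allowed to depend on $n$.

Censoring that depends on $X$, or a design that is not elliptical, destroys the rotational symmetry used here and may change the constants. The theorems also concern the global maximizer of the partial likelihood. The statistic from any sieve is at most $R_n$, so the critical values from Theorem 1 remain asymptotically valid for it, but they may be very conservative.

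## APPENDIX

### *Reduction to a Gaussian process*

The letter $K$ denotes constants free of $n$ and $p$. In this part we assume Conditions 1 and 2 and $|h|^2=O(p)$. Put $\rho=(p/n)^{1/2}$, $W=(Z^{\rm T},U^{\rm T})^{\rm T}$ and $\nu=(\beta_1^{\rm T},\beta_4^{\rm T})^{\rm T}$. With $N_i$ and $Y_i$ the counting and at-risk processes, define
$$
M_i(t)=N_i(t)-\int_0^tY_i(x)e^{\nu^{\rm T}W_i}\lambda(x)\,{\rm d}x,\qquad S_i=J^{-1/2}\tilde Z_iM_i(\tau),\qquad \mathbb H_n(\theta)=n^{-1/2}\sum_i\psi_\theta(X_i)S_i.
$$

Let $P_0$ be the law of one observation when $\Delta=0$. The true law has density $1+O(|\Delta|)=1+O(\rho)$ with respect to $P_0$. Under $P_0$, the bounded vector $S_i$ is independent of $X_i$ and has mean zero and identity covariance.

We use the following maximal inequality (Chernozhukov et al., 2014, Corollary 5.1). Suppose that a uniformly bounded class has uniform entropy at most $Kp\log(K/x)$ at radius $x$ and second moments at most $\sigma^2$. Then its empirical process satisfies
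$$
E\|\mathbb G_n\|\le K[\sigma\{p\log(K/\sigma)\}^{1/2}+n^{-1/2}p\log(K/\sigma)].\tag{A1}
$$
The classes below that are indexed by $\theta$ have this entropy, since half-spaces have Vapnik–Chervonenkis dimension $p+1$.

**Lemma A1.** *Uniformly in $\theta\in\Theta$,*
$$
\hat h(\theta)=\mathbb H_n(\theta)+o_P(1)+O_P(pn^{-1/2}),\qquad R_n(\theta)=|\hat h(\theta)|^2+O_P(p^{3/2}n^{-1/2}).
$$

*Proof.* Constants cancel from the partial likelihood, so the model at $\theta$ may be written with covariates $V_\theta=\{W,\tilde Z\psi_\theta(X)\}$. The coefficient of the second block is $\sigma_\gamma\Delta$. We expand about $(\nu,0)$, where neither the likelihood nor the first block of the score depends on $\theta$.

By (A1), the averages of $Y_i(t)e^{\nu^{\rm T}W_i}V_{\theta i}^{\otimes j}$, for $j=0,1,2$, are uniformly within $O_P(\rho)$ of their $P_0$-means. For $j=0$ that mean is bounded away from zero on $[0,\tau]$. Under $P_0$, the variable $\psi_\theta(X)$ is standardized and independent of $(W,T,\delta)$. It follows that the score is $O_P(n\rho)$ and that the observed information is $n\{{\rm diag}(J_W,J)+O_P(\rho)\}$. Here $J_W$ is the information of the null Cox model, and both blocks are nonsingular by Condition 1.

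The log partial likelihood is concave and has third derivatives $O(n)$. Its maximizers with and without the second block therefore lie within $O_P(\rho)$ of $(\nu,0)$. Let $n^{1/2}J^{1/2}\bar{\mathbb H}_n(\theta)$ be the second block of the score. Taylor expansion gives
$$
\hat h(\theta)=\bar{\mathbb H}_n(\theta)+O_P(n^{1/2}\rho^2),\qquad R_n(\theta)=|\bar{\mathbb H}_n(\theta)|^2+O_P(n\rho^3).
$$

Let $f_\theta(t)$ be the weighted mean of $\tilde Z\psi_\theta(X)$ over the risk set. Then
$$
J^{1/2}\{\mathbb H_n(\theta)-\bar{\mathbb H}_n(\theta)\}=n^{-1/2}\sum_i\int f_\theta\,{\rm d}M_i.
$$
Uniformly in $\theta$, the function $f_\theta$ has supremum norm $O_P(\rho)$ and, with probability tending to one, total variation at most $K$. The class of variables $\int f\,{\rm d}M$, with $f$ bounded and of variation at most $K$, has uniform entropy $O(1/x)$. Its empirical process is thus asymptotically equicontinuous, uniformly in the underlying law (van der Vaart & Wellner, 1996, § 2.8). The centred part of the last display is therefore $o_P(1)$. Since $|E\int f\,{\rm d}M|\le K\rho\|f\|_\infty$, the remaining part is $O_P(n^{1/2}\rho^2)$. □

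Put $k_n=p\log(n/p)$ and $e_n=k_n^{2/3}n^{-1/6}$. Condition 2 gives $e_n=o(p^{1/2})$, and Condition 3 gives $e_n=o(1)$.

**Lemma A2.** *Let $A_n$ be nonrandom sets of pairs $(\theta,v)$ with $\theta\in\Theta$ and $|v|=1$. Let $x_n$ be real, and let $w_n/e_n\to\infty$. Then*
$$
\Big(\sup_{A_n}v^{\rm T}\mathbb H_n-x_n\Big)\Big/w_n,\qquad\Big\{\sup_{A_n}v^{\rm T}(\mathbb H+D)-x_n\Big\}\Big/w_n
$$
*have the same limits in distribution. This remains true if $D$ is subtracted from both processes.*

*Proof.* We use smoothing as in Chernozhukov et al. (2014). We have
$$
E(S_i\mid X_i)=1(\omega_0^{\rm T}X_i\ge\gamma_0)\{J^{1/2}\Delta+O(|\Delta|^2)\}.
$$
Hence $E\mathbb H_n=D+O(pn^{-1/2})$ uniformly. The covariances of $\mathbb H_n$ and $\mathbb H$ differ by $O(\rho)$.

Replace $A_n$ by a subset that is a $(p/n)$-net and has log cardinality $O(k_n)$. Because $E(\psi_\theta-\psi_{\theta'})^2\le K|\theta-\theta'|$, inequality (A1) and Dudley's bound show that the suprema change by $O_P(k_nn^{-1/2})=O_P(e_n)$.

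Next replace $\max_jz_j$ by $\ell^{-1}\log\sum_j\exp(\ell z_j)$, with $\ell=k_n/e_n$, at a cost $O(e_n)$. Centre this at $x_n$, divide by $w_n$, and apply a test function with three bounded derivatives. The absolute second and third partial derivatives of the result have sums $O(\ell/w_n)$ and $O(\ell^2/w_n)$.

Interpolate along $t^{1/2}(\mathbb H_n-E\mathbb H_n)+(1-t)^{1/2}\mathbb H$, with $\mathbb H$ independent of the data, and add the drift if it is present. Integrate by parts in the Gaussian term, and expand in each empirical summand, which is bounded by $Kn^{-1/2}$. The expectation of the test function changes by at most $K(\rho\ell+n^{-1/2}\ell^2)/w_n=O(e_n/w_n)$. □

### *The maximum to first order*

Call $\xi(q)=\sum_{k\ge1}c_kq^k$ admissible if every $c_k\ge0$, if $c_1>0$, and if $\xi$ is Hölder continuous of order $1/2$ on $[-1,1]$. Each $\xi_\gamma$ is admissible.

All the Gaussian processes below have bounded variance and satisfy $E\{H(\theta)-H(\theta')\}^2\le K|\theta-\theta'|$. Let $[H]$ denote the Hölder seminorm of order $1/3$. Summing Dudley's bound over dyadic scales, and using Gaussian concentration, gives
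$$
E[H]\le Kp^{1/2},\qquad{\rm var}[H]\le K,\qquad{\rm var}\big(\sup\nolimits_AH\big)\le K\quad\text{for every }A.\tag{A2}
$$
For $0<|x|\le1$, define the band $\mathcal B(x)=\{\omega:|\omega|=1,\ (\omega-x)^{\rm T}x=0\}$. A unit vector $\omega$ is within distance $K|(\omega-x)^{\rm T}x/|x||^{1/2}$ of $\mathcal B(x)$.

**Lemma A3.** *Let $\xi$ be admissible, $y>0$ and $r=|x|^2<1$. Suppose that a centred Gaussian process on $\mathcal B(x)$ has covariance $\xi(q)+\{y-\xi'(r)\}q$ plus a constant, where $q=\omega^{\rm T}\omega'$. Its expected maximum, divided by $p^{1/2}$, converges to*
$$
\min_\phi\frac12\left\{y\phi(r)+\int_r^1(\xi''\phi+1/\phi)\right\},\tag{A3}
$$
*with $\phi$ as in Definition 1. For $r=0$ this holds on the whole sphere and on an equator. The minimizer is unique and is constant on a right neighbourhood of $r$.*

*Proof.* Replace $q$ by $(q-r)/(1-r)$ and $\phi$ by $\phi/(1-r)$. This reduces the claim to an admissible covariance on a whole sphere, with $r=0$ and $y=\xi'(0)$.

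Theorem 1 of Chen & Sen (2017) gives the limit (A3) for a polynomial mixture of degrees at least two, even or not, with an external field of strength $y^{1/2}$. In their notation, $\phi(q)=L-\int_0^q\alpha$. Our linear term $y^{1/2}g^{\rm T}\omega$ is equivalent to that field, by rotation and because $|g|/p^{1/2}\to1$.

For general $\xi$, truncate the series. If the discarded process has variance $\sigma^2$, Dudley's bound shows that its expected supremum is at most $K\sigma\{p\log(K/\sigma)\}^{1/2}$. The truncated functionals increase to the one in (A3). Along any sequence on which they are bounded, $\phi(0)$ is bounded. Helly's theorem and Fatou's lemma then show that the minimum in (A3) is attained and equals the limit of the truncated minima. Strict convexity gives uniqueness.

Finally, replacing $\phi$ by $\min\{\phi,\phi(z)\}$ changes twice the objective by at most
$$
\{\phi(0)-\phi(z)\}\{z/\phi(z)^2-y\}.
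$$
For small $z$ this is negative unless $\phi(z)=\phi(0)$. □

Let $\mathcal E(r)$ denote (A3) with $y=\xi'(r)$. Let $\phi$ be the minimizer for $r=0$, and put $L=\phi(0)$. Since $\xi'(0)L+\int_0^r\xi''\phi\ge\xi'(r)\phi(r)$, restricting $\phi$ to $[r,1)$ gives
$$
\mathcal E(r)\le\mathcal E(0)-r/(2L).\tag{A4}
$$
By (A2), the convergence in Lemma A3 is uniform over bands. In particular $\mathcal E_\gamma(r)$ is continuous, and in probability
$$
\sup_{m,\gamma,v}\Big|p^{-1/2}\max_{\omega^{\rm T}\omega_0=m}v^{\rm T}\mathbb H(\omega,\gamma)-\mathcal E_\gamma(m^2)\Big|\to0,\tag{A5}
$$
where $|m|\le1$, $|\gamma|\le\bar\gamma$ and $|v|=1$.

*Proof of Theorem* 2. Restrict $(\omega^{\rm T}\omega_0,\gamma)$ to a closed set. By (A5), the supremum of $p^{-1/2}|\mathbb H+D|$ converges to the maximum of $f_s$ on that set. The upper bound is the triangle inequality, and the lower bound follows on taking $v$ parallel to $\pm h$. Lemmas A1 and A2, with $w_n=p^{1/2}$, transfer this limit to $R_n(\theta)^{1/2}$ and $|\hat h(\theta)|$. The first two claims follow.

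Now apply Lemma A2 without drift to each cell of a fine partition of $[-1,1]\times[a,b]$. This gives $p^{-1/2}|\hat h-D(\hat\theta)|\le\mathcal E_{\hat\gamma}(\hat m^2)+o_P(1)$. The reverse inequality follows from $p^{-1/2}|\hat h|\ge f_s(\hat m,\hat\gamma)-o_P(1)$ and the triangle inequality. □

### *Maximizers of correlated processes*

**Proposition A1.** *Let $\xi$ be admissible, and put $\mathcal E=\mathcal E(0)$. Let $H$ be a process on the unit sphere with covariance $\xi(\omega^{\rm T}\omega')$ that depends linearly on an isonormal Gaussian process $B$. Let $\omega^*(B)$ be any measurable unit vector such that $p^{-1/2}H(\omega^*)\to\mathcal E$ in probability. If $B$ and $B'$ are copies with correlation $t\in(-1,1)$, then*
$$
\omega^*(B)^{\rm T}\omega^*(B')\to u(t)
$$
*in probability, where $u$ is the power series solving $u=tL^2\xi'(u)$ with $u(0)=0$. Its coefficients are nonnegative and have sum at most one.*

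Step 1 below starts from the noise expansion used in the study of chaos by Chatterjee (2014). Step 3 adapts the uniform concentration over bands of Subag (2024), which Huang & Sellke (2023) applied to correlated copies.

*Proof. Step* 1: *reduction to small $t$.* Let $O_t=\omega^*(B)^{\rm T}\omega^*(B')$. Expanding $\omega^*$ and $\omega^*\otimes\omega^*$ in Wiener chaos shows that $EO_t$ and $EO_t^2$ are power series in $t$ with nonnegative coefficients summing to one. Suppose that the convergence of $O_t$ holds for all small $t>0$. By Vitali's theorem both series converge on the open unit disc, and their limits must be $u(t)$ and $u(t)^2$. This gives all the assertions. We may therefore fix a small $t>0$.

After enlarging $B$ if necessary, write $H(x)=\sum_kc_k^{1/2}\langle g_k,x^{\otimes k}\rangle$ for $|x|\le1$, where the $g_k$ are standard Gaussian arrays. Decompose $B=t^{1/2}B_0+(1-t)^{1/2}B_1$, and correspondingly $H=t^{1/2}H_0+(1-t)^{1/2}H_1$. Let $E_1$ denote expectation over $B_1$. Given $B_0$, the variable $O_t$ is the inner product of two independent draws from the conditional law of $\omega^*$.

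By Lemma A3, choose $q_0\in(0,1)$ such that $\phi=L$ on $[0,q_0]$. On the ball $\mathbb B=\{|x|^2\le q_0\}$, define
$$
\Psi(x)=(t/p)^{1/2}H_0(x)-\tfrac12\{tL\xi'(|x|^2)+|x|^2/L\}.
$$
The norm of $g_k$ as a multilinear form has mean at most $kp^{1/2}$ and variance at most one. With probability tending to one, the gradient and Hessian of $H_0$ thus have norm at most $Kp^{1/2}$ throughout $\mathbb B$. The function $\xi'(|x|^2)$ is convex. For small $t$, it follows that
$$
\nabla^2\Psi\le-I_p/(2L)\quad\text{on }\mathbb B\tag{A6}
$$
with probability tending to one.

For $|q|\le r$ we have $\xi(r)-\xi(q)\le\xi'(r)(r-q)$. The Sudakov–Fernique inequality therefore gives $E\max_{|x|^2=r}H_0(x)\le\{pr\xi'(r)\}^{1/2}$. By concentration and the gradient bound, uniformly on $\mathbb B$,
$$
\Psi(x)\le-\tfrac12\big[\{tL\xi'(r)\}^{1/2}-(r/L)^{1/2}\big]^2+o_P(1),\qquad r=|x|^2.\tag{A7}
$$
We take $t$ so small that, in addition, $t^{1/2}\mathcal E<q_0/(4L)$ and $r\mapsto tL^2\xi'(r)$ maps $[0,q_0]$ into itself with Lipschitz constant at most $1/2$. Its fixed point is $u(t)$.

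*Step* 2: *a finite decomposition.* Fix a small $\epsilon>0$. Below, $K$ does not depend on $\epsilon$.

For any law on the unit sphere, there is a partition into at most $N(\epsilon)$ cells such that the cells whose conditional covariance has operator norm above $\epsilon$ have total mass at most $\epsilon$. Indeed, while this fails, cut each offending cell into slabs of width $\epsilon^{1/2}$ along a leading eigenvector. The mass-weighted sum of the squared cell means then increases by at least $3\epsilon^2/4$. That sum cannot exceed one, so the procedure stops after a number of rounds depending only on $\epsilon$.

Apply this to the law of $\omega^*$ given $B_0$. Call a cell good if its covariance has norm at most $\epsilon$ and its mass is at least $\epsilon'=\epsilon/N(\epsilon)$. The good cells have total mass at least $1-2\epsilon$. By (A2), $p^{-1/2}H(\omega^*)\to\mathcal E$ in mean. Hence, simultaneously for all good cells,
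$$
p^{-1/2}E_1\{H(\omega^*)\mid\omega^*\in\text{cell}\}\ge\mathcal E-o_P(1).\tag{A8}
$$

*Step* 3: *the value attainable on a cell.* Consider pairs $(A,\omega)$ consisting of an event and a unit vector, both determined by $B_1$. Say that the pair is centred at $x$ if ${\rm pr}(A)\ge\epsilon'$ and
$$
E_1[\{e^{\rm T}(\omega-x)\}^2\mid A]\le2\epsilon\quad\text{for every unit vector }e.
$$
This family of pairs does not depend on $B_0$. For each value of $B_0$, a good cell gives a pair centred at any point within $\epsilon^{1/2}$ of its mean.

Let $\tilde H$ be a process satisfying (A2), and let $x\ne0$. Then
$$
\tilde H(\omega)\le\max_{\mathcal B(x)}\tilde H+[\tilde H]\,{\rm dist}\{\omega,\mathcal B(x)\}^{1/3}.
$$
For a pair centred at $x$, the last factor has conditional mean at most $K\epsilon^{1/12}$. Conditioning on $A$ multiplies the mean absolute deviations of the maximum and of $[\tilde H]$ by at most $1/\epsilon'$. Taking the supremum over pairs centred at $x$, we obtain
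$$
E\sup E_1\{\tilde H(\omega)\mid A\}\le E\max_{\mathcal B(x)}\tilde H+Kp^{1/2}\epsilon^{1/12}+K/\epsilon'.\tag{A9}
$$

First take $\tilde H=H_1$, for which the supremum in (A9) is nonrandom. If a good cell has its mean outside $\mathbb B$, then (A4) and (A9) bound the left-hand side of (A8) by
$$
t^{1/2}\mathcal E+\mathcal E-q_0/(2L)+K\epsilon^{1/12}+o_P(1).
$$
For small $\epsilon$ this contradicts (A8). With probability tending to one, all good cells thus have means in $\mathbb B$.

Next take an $\epsilon^{1/2}$-net of $\mathbb B$ consisting of at most $(K/\epsilon)^p$ nonzero points, whose norms lie in a finite set free of $p$. For $x$ in the net and $r=|x|^2$, put
$$
F_x=\sup E_1\{H(\omega)-t^{1/2}H_0(x)\mid A\},
$$
with the supremum over pairs centred at $x$. Apply (A9) to
$$
\tilde H(\omega)=H(\omega)-t^{1/2}\{H_0(x)+\nabla H_0(x)^{\rm T}(\omega-x)\}.
$$
On $\mathcal B(x)$ this process has covariance $\xi(q)-t\{\xi(r)+\xi'(r)(q-r)\}$, so Lemma A3 applies with $y=(1-t)\xi'(r)$. Use the restriction of $\phi$ as a trial function in (A3). The gradient term contributes at most $(2\epsilon)^{1/2}E|\nabla H_0(x)|\le K(p\epsilon)^{1/2}$. Therefore
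$$
p^{-1/2}EF_x\le\mathcal E-\tfrac12\{tL\xi'(r)+r/L\}+K\epsilon^{1/12}+o(1).\tag{A10}
$$

The variable $F_x$ is a supremum of affine functions of $B_0$. Each has variance
$$
t\{E\xi(\omega^{\rm T}\omega')-2E\xi(\omega^{\rm T}x)+\xi(r)\},
$$
where $\omega$ and $\omega'$ are independent draws from the law of $\omega$ given $A$. Both $\omega^{\rm T}x-r$ and
$$
\omega^{\rm T}\omega'-r=(\omega-x)^{\rm T}\omega'+x^{\rm T}(\omega'-x)\tag{A11}
$$
have mean square at most $8\epsilon$. By Hölder continuity of $\xi$, the variance is at most $K\epsilon^{1/4}$. Gaussian concentration and a union bound over the net now give
$$
\max_x(F_x-EF_x)\le K\{p\epsilon^{1/4}\log(K/\epsilon)\}^{1/2}\le Kp^{1/2}\epsilon^{1/12}
$$
with probability tending to one. Together with (A8) and (A10), this shows that the net point nearest to the mean of any good cell satisfies
$$
\Psi(x)\ge-K\epsilon^{1/12}.\tag{A12}
$$

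*Step* 4: *conclusion.* By (A7), $\max\Psi\le o_P(1)$. Applying (A6) at a midpoint shows that any two points satisfying (A12) are within $K\epsilon^{1/24}$ of each other. By (A7) and the contraction property, each has $||x|^2-u(t)|\le K\epsilon^{1/24}$.

Fix one such point $x$. Summing over the cells gives $E_1\{e^{\rm T}(\omega^*-x)\}^2\le K\epsilon^{1/12}$ for every unit vector $e$. By (A11),
$$
E[\{O_t-u(t)\}^2\mid B_0]\le K\epsilon^{1/12}
$$
with probability tending to one. Letting $\epsilon\to0$ completes the proof. □

### *The limit distributions*

We use two standard facts. The first was applied to spin glasses by Chen et al. (2017) and Chen & Sen (2017). If $F$ is a centred Lipschitz function of an isonormal process $B$, and $B_t$ is a copy of $B$ with correlation $t$, then
$$
E(Fe^{ixF})=ixE\left\{e^{ixF}\int_0^1\langle\nabla F(B),\nabla F(B_t)\rangle\,{\rm d}t\right\};\tag{A13}
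$$
see Nourdin & Peccati (2012, § 2.9). Suppose that the Lipschitz constants are bounded and that the integral converges in probability to $\sigma^2$. Solving the differential equation for the characteristic function then gives $F\to N(0,\sigma^2)$. For the maximum of a continuous Gaussian process, the gradient is the Hilbert space element at which the maximum is attained. This element is almost surely unique (Kim & Pollard, 1990, Lemma 2.6).

The second fact concerns likelihood ratios $\mathcal L$ with null second moment tending to $\exp(c_0^2)$. If a statistic $Q$ tends to $N(0,1)$ under the null and to $N(c_0,1)$ under the alternative, then
$$
\mathcal L-\exp(c_0Q-c_0^2/2)\to0\tag{A14}
$$
in null probability. To see this, put $f(x)=\exp(c_0x-c_0^2/2)$ and $f_k=\min(f,k)$. Expanding the square gives $E\{\mathcal L-f_k(Q)\}^2\to\int(f-f_k)^2{\rm d}\Phi$, which tends to zero as $k\to\infty$.

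For independent uniform unit vectors, $p^{1/2}\omega^{\rm T}\omega'$ is uniformly sub-Gaussian and tends to $N(0,1)$. Also $|\xi_{\gamma_0}(q)|\le|q|$. Thus, when $|h|^2/p^{1/2}\to c$ and $c_0=2^{-1/2}c\,\xi'_{\gamma_0}(0)$,
$$
E\exp\{|h|^2\xi_{\gamma_0}(\omega^{\rm T}\omega')\}\to\exp(c_0^2).\tag{A15}
$$

*Proof of Theorem* 1. We first show that $\mathcal E_\gamma(0)$ is strictly increasing in $|\gamma|$. Since $\int_0^1\xi_\gamma''=\infty$, any $\phi$ with finite objective vanishes at one. The terms of (3) involving $\xi_\gamma$ therefore sum to $\int_0^1(-\phi')\,{\rm d}\xi_\gamma$. The function $-\phi'$ is nondecreasing, and it is not constant because $\int1/\phi<\infty$. By (2), the $\xi_\gamma$ are distribution functions on $[0,1]$ with strictly monotone likelihood ratio in $\gamma^2$. Evaluating the objective for a smaller $|\gamma|$ at the minimizer for a larger one proves the claim.

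With (A4), it follows that $f_0$ is maximized only where $m=0$ and $|\gamma|=\bar\gamma$. Theorem 2, (A2) and (A5) now give the first-order statements. Under Condition 3, Lemma A1 and $R_n\asymp p$ in probability show that $R_n^{1/2}$ and $|\hat h|$ both equal $\sup|\mathbb H_n|+o_P(1)$. By Lemma A2, it remains to prove (5) for $\sup|\mathbb H+D|$.

Write $\xi=\xi_{\bar\gamma}$ and $L=L_{\bar\gamma}(0)$. Realize $\mathbb H(\theta)$ as $B(\psi_\theta)$, where $B$ consists of $d$ independent isonormal processes on $L^2\{N(0,I_p)\}$. Put
$$
H^*(v)=\max_{|\omega|=1,\,\gamma\in\Gamma}v^{\rm T}\mathbb H(\omega,\gamma).
$$
Since $\psi_{-\theta}=-\psi_\theta$ almost everywhere, $\sup_\Theta|\mathbb H|=\max_vH^*(v)$. Also $EH^*(v)=\mu_p$.

The maximizer $(\omega^*,\gamma^*)$ in $H^*(v)$ is a fixed measurable function of $v^{\rm T}B$, and $\gamma^*\to\bar\gamma$ in probability. By (A2), $\omega^*$ satisfies the hypothesis of Proposition A1 for $v^{\rm T}\mathbb H(\cdot,\bar\gamma)$. The gradient of $H^*(v)$ is $v\otimes\psi_{\theta^*}$. If $x=v^{\rm T}v'$, then $v^{\rm T}B$ and $v'^{\rm T}B_t$ have correlation $tx$. For $0\le t<1$, Proposition A1 gives
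$$
\langle\nabla H^*(v)(B),\nabla H^*(v')(B_t)\rangle\to x\,\xi\{u(tx)\}.\tag{A16}
$$
The integral of this limit over $t$ is $\kappa_{\bar\gamma,0}(x)$.

To treat the alternative, rotate $\mathbb R^d$ so that $h$ lies along the first axis. Let $g(v)\sim N(0,I_p)$ be obtained by applying $v^{\rm T}B$ to the coordinate functions, and write $g$ for its value at the first axis. The linear part of $v^{\rm T}\mathbb H(\omega,\bar\gamma)$ is $\xi'(0)^{1/2}g(v)^{\rm T}\omega$. Add $zg(v)^{\rm T}\omega$ to this process and use the unperturbed minimizer in (A3). For small $z$ this gives
$$
zp^{-1/2}g(v)^{\rm T}\omega^*\le zL\xi'(0)^{1/2}+Lz^2/2+o_P(1).
$$
Letting $z\to0$ from both sides yields $p^{-1/2}g(v)^{\rm T}\omega^*\to L\xi'(0)^{1/2}$.

Put $Q=2^{1/2}(|g|-E|g|)$. The copy of $g$ formed from $B_t$ is $tv_1g(v)$ plus a Gaussian vector independent of $v^{\rm T}B$. Consequently
$$
\langle\nabla H^*(v)(B),\nabla Q(B_t)\rangle\to2^{1/2}tL\xi'(0)v_1^2,\qquad\langle\nabla Q(B),\nabla Q(B_t)\rangle\to2t.
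$$
The same limits hold with $B$ and $B_t$ exchanged. Apply (A13) to linear combinations. The finite-dimensional laws of $(H^*-\mu_p,Q)$ converge to those of a centred Gaussian pair $(G,Q_\infty)$, with ${\rm var}(Q_\infty)=1$ and
$$
{\rm cov}\{G(v),Q_\infty\}=2^{-1/2}L\xi'(0)v_1^2.
$$
The rotation argument of Pisier (1986, Theorem 2.2) gives $E\exp[z\{H^*(v)-H^*(v')\}]\le\exp(z^2\vartheta^2/2)$, where $\vartheta$ is the angle between $v$ and $v'$. The processes $H^*-\mu_p$ are therefore tight in the uniform norm.

Adding $D$ amounts to shifting $B$ by $h\otimes\psi_{\theta_0}$. By rotation invariance, the resulting law of $H^*$ is unchanged if $\omega_0$ is drawn uniformly. The likelihood ratio of this mixture has second moment (A15). Under the shift, $g$ has a mean of squared length $|h|^2\xi_{\gamma_0}'(0)$, so $Q\to N(c_0,1)$. Thus (A14) holds. Le Cam's third lemma adds $c_0\,{\rm cov}\{G(v),Q_\infty\}$ to $G(v)$, and maximizing over $v$ gives (5). □

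*Proof of Theorem* 3. As before, it suffices to treat $F=\max_{\theta,v}v^{\rm T}(\mathbb H+D)-\tilde\mu_p(h)$. Let $(\theta^*,v^*)$ attain the maximum. The gradient $v^*\otimes\psi_{\theta^*}$ is unchanged when both signs are reversed. Choose the signs so that $\omega^{*{\rm T}}\omega_0$ has the sign of $m$.

By (A5) and the uniqueness hypothesis, $(\omega^{*{\rm T}}\omega_0,\gamma^*)\to(m,\gamma)$ in probability. Since $s>0$ and $\xi_{\gamma\gamma_0}(m)\ne0$, we also have $v^*-v_0\to0$, where $v_0={\rm sgn}(m)h/|h|$. By (A2), the point of $\mathcal B(m\omega_0)$ nearest to $\omega^*$ maximizes $v_0^{\rm T}\mathbb H(\cdot,\gamma)$ on that band to within $o_P(p^{1/2})$.

Put $r=m^2$. Up to a random constant, the process on the rescaled band has the admissible covariance $\xi_\gamma\{r+(1-r)q\}-\xi_\gamma(r)$. Its value of $L$ is $L_\gamma(r)/(1-r)$. Proposition A1 shows that $\omega^*(B)^{\rm T}\omega^*(B_t)$ converges to the solution $u(t)$ of (4). Hence $\langle\nabla F(B),\nabla F(B_t)\rangle\to\xi_\gamma\{u(t)\}$, and (A13) completes the proof. □

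*Proof of Theorem* 4. Let $P^{(1)}$ and $P^{(0)}$ be the laws of $(U,T,\delta)$ inside and outside the true subgroup, and let $\bar P$ be the marginal law. Uniformly in the observation,
$$
\eta=\frac{{\rm d}P^{(1)}-{\rm d}P^{(0)}}{{\rm d}\bar P}=\Delta M(\tau)+O(\Delta^2).
$$
One observation has density $1+\sigma_{\gamma_0}\psi_{\theta_0}(X)\eta$ with respect to $N(0,I_p)\times\bar P$.

Condition on all the $(U_i,T_i,\delta_i)$. Whenever $\tilde g$ is defined, its component orthogonal to $\omega_0$ is exactly standard normal. The variables $\omega_0^{\rm T}X_i$ are independent, with bounded variances and means $\Phi'(\gamma_0)\eta_i$. The uniform approximations in the proof of Lemma A1 show that the null estimator of $\nu$ and the Breslow estimator are consistent. Hence $\max_i|\hat M_i-M_i(\tau)|\to0$ in probability, and
$$
\omega_0^{\rm T}\tilde g=\xi_{\gamma_0}'(0)^{1/2}h\{1+o_P(1)\}+O_P(1).
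$$
This proves (i). In case (ii), it shows that $Q=(|\tilde g|^2-p)/(2p)^{1/2}\to N(c_0,1)$. When $X$ is independent of the outcomes, $\tilde g$ is exactly standard normal whenever it is defined. This gives the stated level and power.

For the upper bound, average the likelihood over uniform $\omega_0$. Relative to $\{N(0,I_p)\times\bar P\}^n$, the resulting ratio has second moment
$$
E\{1+\sigma_{\gamma_0}^2E(\eta^2)\,\xi_{\gamma_0}(\omega^{\rm T}\omega')\}^n.
$$
Since $n\sigma_{\gamma_0}^2E(\eta^2)=h^2\{1+o(1)\}$, this tends to $\exp(c_0^2)$, as in (A15). Hence (A14) holds.

Consider the null model with baseline hazard $\lambda(t)\exp[\Delta\{1-\Phi(\gamma_0)\}]$. Its density with respect to $\bar P$ is $1+O(\Delta^2)$. Because $n\Delta^4=O(p/n)\to0$, the two sample laws merge in total variation. A test of level $\alpha$ therefore has limiting size at most $\alpha$ under $\{N(0,I_p)\times\bar P\}^n$. By (A14) and the Neyman–Pearson lemma, its power averaged over $\omega_0$ has upper limit at most $\Phi(c_0-z_\alpha)$. □
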